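\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\cc}{\mathbb C}
\newcommand{\ff}{\mathbb F}
\newcommand{\ee}{\mathbb E}
\newcommand{\kr}{\mathcal K}
\newcommand{\hr}{\mathcal H}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bG}{\mathbf G}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eins}{\mathbbm 1}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Capacity of Classical-Quantum Channels with States Known to the Sender Is Not Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender who knows the i.i.d.\ state sequences of two independent classical channels in advance gains nothing by coding for them jointly. We prove that this fails by an unbounded amount when the outputs are quantum systems, although inputs and channel states remain classical and finite. For all $\delta,R>0$ we give two explicit classical-quantum channels with independent states, each of non-causal capacity at most $\delta$, whose parallel use has capacity at least $R$. Their output dimensions are finite but large, and depend on $\delta$ and $R$. The signals are unentangled, and the joint code needs only causal state knowledge.

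Consequently no formula that is additive under tensor products can describe the Gel'fand--Pinsker capacity of classical-quantum channels, or approximate it up to universal constants. Both channels have to be quantum: additivity holds as soon as one of them has commuting outputs. Our main converse avoids Csisz\'ar's sum identity. It compares the output of a code with its complex conjugate.
\end{abstract}

\section{Introduction}
Suppose that a sender (Alice) is connected to a receiver (Bob) by two memoryless channels. Each is disturbed by its own i.i.d.\ sequence of states, and the two sequences are independent. Alice knows both of them before she starts to transmit, and Bob knows neither. We ask whether they can do better than to operate the channels separately.

Channels with an informed sender were introduced by Shannon \cite{shannon} for causal knowledge, and by Gel'fand and Pinsker \cite{gp} for the non-causal knowledge considered here. For classical channels the answer to our question is no, because the Gel'fand--Pinsker formula $\max[I(U;B)-I(U;S)]$ is additive. Boche, Cai and N\"otzel \cite{bcn} kept the input $X$ and the state $S$ classical and made the output $B$ a quantum system. They obtained a single-letter formula for the causal capacity but only regularized ones for the non-causal capacity. They noted that the classical converse rests on Csisz\'ar's sum identity, as it does in several other problems whose quantum versions had resisted single-letterization. Later work gave information-spectrum and regularized formulas for more general models \cite{warsi-coon,pereg} and studied the rate lost through Bob's ignorance \cite{bernard}. With entanglement assistance a single-letter formula is known \cite{dupuis}.

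A regularized formula leaves open whether the difficulty lies in the formula or in the communication problem. Even if the Gel'fand--Pinsker expression is not additive, a better, additive expression might exist. We show that none exists, because the capacity itself is not additive. Two channels can be almost useless separately and arbitrarily good together.

Non-additivity of an operational capacity is known for zero-error communication \cite{haemers,alon}, for the quantum capacity \cite{smith-yard} and for the private capacity \cite{lwzg,smith-smolin}. These quantum examples use entangled inputs, as does Hastings' counterexample for the Holevo information \cite{hastings}. Closest to our setting is the work of Tikku, Berta and Renes \cite{tbr}, who showed that the private information of wiretap channels with classical input is superadditive. Their result concerns a formula rather than a capacity, and it involves an eavesdropper. Here the task is ordinary message transmission with vanishing error from one sender to one receiver, and the inputs are classical. Without channel states, the capacity of such channels is additive \cite{holevo,sw,shor}.

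Both of our channels carry the four BB84 phases $\mathrm i^s(-1)^x$ on a large number of modes. In the first channel, $W$, the bases $s$ form the channel state and Alice chooses the signs $x$. In the second channel, $V$, the signs form the channel state and Alice chooses the bases from a short list. When she has both channels she feeds the state of each into the other. The output of $V$ then serves Bob as a quantum reference frame, in the sense of \cite{brs}, for reading the output of $W$.

The work lies in the two converses. Each must hold for all block lengths, and each must fail in the presence of the other channel. For $V$ we use a strong data processing inequality, tensorized as in \cite{devetak-winter}. For $W$ we use that a signal together with its complex conjugate can reveal more than two copies of the signal, an observation going back to Gisin and Popescu \cite{gisin-popescu}. We show that if a code for $W$ had a high rate, its signals and their conjugates would together contain more information about the channel states than their dimension permits. The proof combines a state-dependent version of the product test \cite{harrow-montanaro}, Frenkel's integral formula for the relative entropy \cite{frenkel}, and a moment bound modelled on the creation and annihilation argument for non-commutative Khintchine inequalities \cite{haagerup-pisier}.

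\section{Notation}
All alphabets are finite and all Hilbert spaces are finite dimensional. Logarithms are natural, so rates are in nats. We write $H$ for both Shannon and von Neumann entropy, $I$ for mutual information, $D$ for relative entropy, and $h(\varepsilon):=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)$. For systems $B_1,\dots,B_n$ we put $B^i:=B_1\dots B_i$.

For a vector $\psi$ we write $[\psi]:=|\psi\rangle\langle\psi|$. Every Hilbert space comes with a standard basis, and tensor products carry the product basis. A bar denotes entrywise complex conjugation in that basis, and a star denotes the adjoint. The positive part of a self-adjoint operator $Z$ is $Z_+$, and $\|Z\|$ is the operator norm. Identity factors are omitted when no confusion can arise.

A \emph{pinching} is a map $Z\mapsto\sum_aE_aZE_a$, where the $E_a$ are orthogonal projections summing to $\eins$. If there are $d$ of them, then $Z\le d\sum_aE_aZE_a$ for every $Z\ge0$.

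\section{Definitions and preliminary results}\label{sec:prelim}
Our construction has five parameters: a power of two $d\ge2$, integers $r,k\ge1$, and numbers $\varepsilon\in(0,1)$ and $\lambda\in(0,1]$.

Let $\ff$ be the field with $d$ elements and $\mathrm{Tr}:\ff\to\{0,1\}$ its absolute trace. Put
\begin{align}
\bZ:=\{0,1\}^{\ff},\qquad
\bG:=\big\{(\mathrm{Tr}f(a))_{a\in\ff}:\ f\in\ff[t],\ \deg f\le2k+1\big\}\subset\bZ .
\end{align}
This is the standard construction of limited independence \cite{joffe}. A uniform polynomial $f$ gives a uniform element of $\bG$, and its values at up to $2k+2$ distinct points are independent and uniform. Hence
\begin{align}\label{eq:sizeG}
|\bG|\le d^{2k+2},
\end{align}
and any $2k+2$ or fewer coordinates of a uniform element of $\bG$ are independent fair bits.

For $s,x\in\bZ^r$, with coordinates $s^j_a,x^j_a$ ($1\le j\le r$, $a\in\ff$), set $\zeta^j_a:=\mathrm i^{s^j_a}(-1)^{x^j_a}$. We encode these phases in two ways:
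\begin{align}
\psi_{s,x}&:=\bigotimes_{j=1}^r\Big(\frac1{\sqrt d}\sum_{a\in\ff}\zeta^j_a|a\rangle\Big)\in(\cc^d)^{\otimes r},\\
\phi_{s,x}&:=\bigotimes_{j=1}^r\bigotimes_{a\in\ff}\Big(\sqrt{1-\varepsilon}\,|0\rangle+\sqrt\varepsilon\,\zeta^j_a|1\rangle\Big)\in(\cc^2)^{\otimes rd}.
\end{align}
The standard basis of $(\cc^d)^{\otimes r}$ is indexed by $\ff^r$. This set is partitioned into the \emph{lines} $\{a+(t,\dots,t):t\in\ff\}$, each with $d$ points. Let $\mathcal P$ be the pinching onto the subspaces spanned by the lines. Let $\Delta_j$ be the pinching onto the standard basis of the $j$-th factor, and $\Delta:=\Delta_1\circ\dots\circ\Delta_r$. Two points of a line that agree in one coordinate are equal, so
\begin{align}\label{eq:lines}
\Delta_j\circ\mathcal P=\Delta\qquad(j=1,\dots,r).
\end{align}

Let $\Theta_j(s):=\sum_a(-1)^{s^j_a}|a\rangle\langle a|$. This involution maps the $j$-th factor of $\psi_{s,x}$ to its complex conjugate, whatever $x$ is. On two copies of $(\cc^d)^{\otimes r}$, let $\Sigma_j$ swap the two $j$-th factors, and define
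\begin{align}\label{eq:defPi}
F_j(s):=\big(\Theta_j(s)\otimes\Theta_j(s)\big)\Sigma_j,\qquad
\Pi(s):=\prod_{j=1}^r\frac{\eins+F_j(s)}2 .
\end{align}
The $F_j(s)$ are commuting self-adjoint unitaries, so $\Pi(s)$ is a projection. Each of them fixes $\psi_{s,x}\otimes\bar\psi_{s,x}$. Thus
\begin{align}\label{eq:fixed}
\Pi(s)\,(\psi_{s,x}\otimes\bar\psi_{s,x})=\psi_{s,x}\otimes\bar\psi_{s,x}\qquad\text{for all }x\in\bZ^r.
\end{align}

We need two identities for the relative entropy. The first is the chain rule
\begin{align}\label{eq:chain}
D(\rho_{B^n}\|\tau^{\otimes n})=\sum_{i=1}^nD(\rho_{B_iB^{i-1}}\|\tau\otimes\rho_{B^{i-1}}).
\end{align}
The second is Frenkel's formula \cite{frenkel}, in the form given in \cite{hirche-tomamichel}. If $\sigma,\tau$ are density operators and the support of $\tau$ contains that of $\sigma$, then
\begin{align}\label{eq:frenkel}
D(\sigma\|\tau)=\int_1^\infty\Big(\frac{\tr(\sigma-\gamma\tau)_+}{\gamma}+\frac{\tr(\tau-\gamma\sigma)_+}{\gamma^2}\Big)\,\mathrm d\gamma .
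\end{align}

\section{Operational Definitions}
In this paper a \emph{channel} $W$ consists of alphabets $\bS$ and $\bX$, a distribution $p$ on $\bS$, and density operators $\rho_{s,x}$ ($s\in\bS$, $x\in\bX$) on an output system $B$. We write $\rho_{s^n,x^n}:=\bigotimes_i\rho_{s_i,x_i}$. The product $W\otimes W'$ has state distribution $p\otimes p'$, input alphabet $\bX\times\bX'$ and outputs $\rho_{s,x}\otimes\rho'_{s',x'}$.

\begin{definition}[Codes]
A non-causal code of length $n$ with $M$ messages consists of a stochastic encoder $e(x^n|m,s^n)$ and a POVM $\{D_m\}_{m=1}^M$ on $B^n$. Its average error is
\begin{align}
1-\frac1M\sum_{m,s^n,x^n}p^{\otimes n}(s^n)\,e(x^n|m,s^n)\,\tr(\rho_{s^n,x^n}D_m).
\end{align}
The code is causal if, for every $i$, the law of $x^i$ under $e(\cdot|m,s^n)$ depends only on $m$ and $s^i$.
\end{definition}

\begin{definition}[Capacities]
The capacity $C(W)$ is the supremum of $\liminf_n\frac1n\ln M_n$ over sequences of non-causal codes whose error tends to zero. The causal capacity $C_c(W)\le C(W)$ is defined in the same way with causal codes.
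\end{definition}

Let $C_1(W)$ be the maximum of $I(U;B)-I(U;S)$ over classical variables $(U,S,X)$ with $S\sim p$, where $B$ is in the state $\rho_{s,x}$ given $(u,s,x)$. The coding theorems of \cite{bcn} state that
\begin{align}\label{eq:bcn}
C_c(W)=\max_{U\text{ independent of }S}I(U;B),\qquad
C_1(W)\le C(W)=\lim_{n\to\infty}\frac1nC_1(W^{\otimes n}).
\end{align}
Our two converses start from the following standard observation.

\begin{lemma}\label{lem:converse}
Let $\tau$ be a density operator on $B$. Suppose that $D(\ee\rho_{S^n,X^n}\|\tau^{\otimes n})\le nc$ for every $n$ and every joint law of $(S^n,X^n)$ with $S^n\sim p^{\otimes n}$. Then $C(W)\le c$.
\end{lemma}
\begin{proof}
The output $\rho_m$ for each message of a code has this form. By Fano's inequality and the Holevo bound, a code with error $\alpha$ satisfies
$(1-\alpha)\ln M-\ln2\le\frac1M\sum_mD(\rho_m\|\tau^{\otimes n})\le nc$.
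\end{proof}

\begin{definition}[The two channels]\label{def:channels}
The channel $W$ has a state $s$ uniform on $\bG^r$, an input $x\in\bZ^r$, and the output
\begin{align}
\lambda\,\mathcal P([\psi_{s,x}])\oplus(1-\lambda)\qquad\text{on }(\cc^d)^{\otimes r}\oplus\cc .
\end{align}
The second summand is an erasure symbol. The channel $V$ has a state $z$ uniform on $\bZ^r$, an input $y\in\bG^r$, and the output $[\phi_{y,z}]$.
\end{definition}

\section{Main Results}
\begin{theorem}\label{thm:main}
For all $\delta,R>0$ there are channels $W$ and $V$, with finite classical input and state alphabets and finite dimensional outputs, such that
\begin{align}
C(W)\le\delta,\qquad C(V)\le\delta,\qquad C(W\otimes V)\ge C_c(W\otimes V)\ge R .
\end{align}
\end{theorem}

\begin{remark}
One cannot take $\delta=0$. If $\rho_{s,x}$ depends on $x$ for some $s$ with $p(s)>0$, then two maps $\bS\to\bX$ that differ only at $s$ produce different average outputs, and the capacity is positive by \eqref{eq:bcn}. So a channel of capacity zero ignores its input, and the same is true of a product of two such channels.
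\end{remark}

Theorem \ref{thm:main} follows from three explicit estimates.

\begin{theorem}\label{thm:bounds}
For all values of the parameters in Section \ref{sec:prelim}, the channels of Definition \ref{def:channels} satisfy
\begin{align}
C_c(W\otimes V)&\ge\lambda(1-\varepsilon)^r\ln(d\varepsilon^r),\label{eq:joint}\\
C(V)&\le4r(k+1)h(\varepsilon)\ln d,\label{eq:V}\\
C(W)&\le\lambda\Big(1+\ln(36k^3)+\ln d\cdot\sqrt{2^{-r}+\frac{2r\ln d+r+2}k}\ \Big).\label{eq:W}
\end{align}
\end{theorem}

\begin{remark}\label{rem:pure}
For $r=\lambda=1$ both channels have pure outputs. With $k=\lceil(\ln d)^4\rceil$ and $\varepsilon=(\ln d)^{-7}$ the estimates give
\begin{align}
C(W\otimes V)-C(W)-C(V)\ge(1-2^{-1/2})\ln d-O(\ln\ln d).
\end{align}
So the violation is unbounded already for pure-state channels. We have not tried to make the examples small. One concrete choice is $r=\lambda=1$, $d=2^{512}$, $k=10^4$, $\varepsilon=10^{-9}$, for which $C(W)<301$, $C(V)<1$ and $C(W\otimes V)>334$. Our method says nothing about small outputs such as qubits.
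\end{remark}

The first consequence concerns every conceivable additive capacity formula.

\begin{corollary}\label{cor:formula}
Let $F$ be a real function on channels with $F(W\otimes V)\le F(W)+F(V)$ for all $W,V$. There are no constants $\alpha,\beta>0$ such that both $F\le\alpha C+\beta$ and $C\le\alpha F+\beta$ hold for all channels.
\end{corollary}

The second shows that the effect occurs within a single channel. Classically, switching between two channels by a fair coin known to both parties gives the mean of their capacities.

\begin{corollary}\label{cor:switch}
Take $W,V$ from Theorem \ref{thm:main}. Let $K$ be the channel that acts as $W$ or as $V$ according to a fair coin, which is included in both the channel state and the output. Then $C_c(K)\le C_1(K)\le\delta$, but $C(K)\ge R/4$. Rates below $R/4$ are achievable by an encoder that looks only one state ahead.
\end{corollary}

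Finally, neither channel in Theorem \ref{thm:main} can be classical.

\begin{theorem}\label{thm:classical}
Let $W$ be any channel, and let $V$ be a channel whose output states commute with each other. Then $C(W\otimes V)=C(W)+C(V)$.
\end{theorem}

\begin{remark}\label{rem:csiszar}
Let $C_q$ be defined like $C_1$, but as a supremum over quantum systems $U$, with $UB$ in a state $\sigma_{s,x}\otimes\rho_{s,x}$ given $(s,x)$. This is the quantity to which Csisz\'ar's sum identity leads when the output is quantum. The proof of Theorem \ref{thm:classical} shows that $C_1(W\otimes V)\le C_q(W)+C_1(V)$ for all channels. For the pair in Theorem \ref{thm:main} it follows that $C_q(W)\ge R-\delta$ and $C_q(V)\ge R-\delta$. Hence neither \eqref{eq:V} nor \eqref{eq:W} can be proved by bounding $C_q$.
\end{remark}

\section{Proofs}
Throughout this section, $\tau_\varepsilon:=(1-\varepsilon)|0\rangle\langle0|+\varepsilon|1\rangle\langle1|$.

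\begin{proof}[Direct part of Theorem \ref{thm:bounds}]
Let $U$ be uniform on $\bZ^r$ and independent of the states $(s,z)$ of the two channels. Given $U=u$, Alice uses the inputs
\begin{align}
x:=z+u\pmod 2,\qquad y:=s .
\end{align}
By \eqref{eq:bcn}, $C_c(W\otimes V)$ is at least the mutual information between $U$ and the two outputs. When $W$ erases, the outputs do not depend on $u$. Otherwise their state is
\begin{align}
\omega_u:=\ee_{s,z}\ \mathcal P([\psi_{s,z+u}])\otimes[\phi_{s,z}].
\end{align}
Each $\omega_u$ is conjugate to $\omega_0$ by a diagonal unitary, since diagonal unitaries commute with the projections defining $\mathcal P$. Therefore
\begin{align}\label{eq:holevo}
C_c(W\otimes V)\ge\lambda\big(H(\ee_u\omega_u)-H(\omega_0)\big).
\end{align}

Index the standard basis of the joint output by pairs $(a,b)$. Here $a\in\ff^r$, and $b=(b_1,\dots,b_r)$ lists the sets $b_j\subset\ff$ of qubits in group $j$ that have the value $1$. Let $q(a,b)$ be the distribution under which $a$ is uniform and, independently, each point belongs to each $b_j$ with probability $\varepsilon$. The sum $z+U$ is uniform and independent of $(s,z)$. Hence $\ee_u\omega_u=d^{-r}\eins\otimes\tau_\varepsilon^{\otimes rd}$, and this state has entropy $H(a,b)$.

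To bound $H(\omega_0)$, give $(a,b)$ the label
\begin{align}
\Lambda(a,b):=\Big(\text{the line through }a,\ \big(1_{\{a_j\}}+1_{b_j}\big)_{j=1}^r\Big),
\end{align}
where the indicator functions are added as integers. For each value $l$ of the label define
\begin{align}
e_l:=\sum_{(a,b):\,\Lambda(a,b)=l}\sqrt{q(a,b|l)}\ |a,b\rangle .
\end{align}
These vectors are orthonormal and do not depend on $(s,z)$. The amplitude of $\psi_{s,z}\otimes\phi_{s,z}$ at $(a,b)$ is
\begin{align}
\sqrt{q(a,b)}\ \prod_{j=1}^r\Big(\zeta^j_{a_j}\prod_{c\in b_j}\zeta^j_c\Big),
\end{align}
and its phase depends on $(a,b)$ only through the label. Thus $\psi_{s,z}\otimes\phi_{s,z}$ is a combination of the $e_l$ with coefficients of modulus $\sqrt{q(l)}$. Each $e_l$ belongs to a single line, so $\mathcal P$ only deletes off-diagonal entries in this basis. It follows that $\omega_0$ is supported on the span of the $e_l$ and has diagonal entries $q(l)$. This gives $H(\omega_0)\le H(\Lambda)$, and so
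\begin{align}\label{eq:condent}
H(\ee_u\omega_u)-H(\omega_0)\ge H(a,b\,|\,\Lambda).
\end{align}

Consider the event that $a_j\notin b_j$ for all $j$. It has probability $(1-\varepsilon)^r$. On this event, the pairs with the same label as $(a,b)$ correspond to the points $a'$ on the line through $a$ with $a'_j\in b_j\cup\{a_j\}$ for all $j$. These pairs are equally likely under $q$. There are $1+N$ of them, where
\begin{align}
N:=|\{t\in\ff\setminus\{0\}:\ a_j+t\in b_j\text{ for all }j\}| .
\end{align}
The variable $N$ is binomial with parameters $d-1$ and $\varepsilon^r$, and it is independent of the event. We have
\begin{align}
\ee\,\frac1{1+N}=\frac{1-(1-\varepsilon^r)^d}{d\varepsilon^r}\le\frac1{d\varepsilon^r}.
\end{align}
Jensen's inequality now gives
\begin{align}
H(a,b\,|\,\Lambda)\ge(1-\varepsilon)^r\,\ee\ln(1+N)\ge(1-\varepsilon)^r\ln(d\varepsilon^r).
\end{align}
Together with \eqref{eq:holevo} and \eqref{eq:condent}, this proves \eqref{eq:joint}.
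\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:bounds} for the channel $V$]
Consider $n$ uses of $V$. The state sequence consists of $m:=nrd$ independent fair bits $Z_1,\dots,Z_m$, one for each output qubit $B_1,\dots,B_m$. Let $Y\in\bG^{rn}$ be the whole input sequence, arbitrarily correlated with $Z^m$, and let $\rho$ be the resulting output state.

Given $Y$ and $Z^{l-1}$, the qubits $B^{l-1}$ are in a fixed pure state. Write $\rho_{B_l|Y,Z^{l-1}}$ for the conditional state of $B_l$. We use convexity to condition on $Y$, then the chain rule \eqref{eq:chain}, and then joint convexity to condition the $l$-th term on $Z^{l-1}$. The result is
\begin{align}
D(\rho\|\tau_\varepsilon^{\otimes m})\le\sum_{l=1}^m\ee\,D\big(\rho_{B_l|Y,Z^{l-1}}\,\big\|\,\tau_\varepsilon\big).
\end{align}
By Lemma \ref{lem:qubit} in the appendix, the right side is at most
\begin{align}
2h(\varepsilon)\sum_{l=1}^m\big(\ln2-H(Z_l|Y,Z^{l-1})\big)=2h(\varepsilon)\,I(Z^m;Y)\le2h(\varepsilon)\,nr\ln|\bG| .
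\end{align}
Now \eqref{eq:V} follows from \eqref{eq:sizeG} and Lemma \ref{lem:converse}.
\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:bounds} for the channel $W$]
Fix $n$ and a joint law of $(S^n,X^n)$ in which the $S_i$ are independent and uniform on $\bG^r$. Put
\begin{align}\label{eq:kappa}
\kappa:=\frac1{18k^3},\qquad\eta:=2^{-r}+\frac1k .
\end{align}
Let $A_i$ be a system carrying $\psi_{S_i,X_i}$, before pinching and erasure. Let $\Psi_i$ be the random product vector carried by $A^i$. Bob's system $B_i$ is obtained from $A_i$ by the quantum channel $\mathcal E(\cdot):=\lambda\mathcal P(\cdot)\oplus(1-\lambda)\tr(\cdot)$. We will apply Lemma \ref{lem:converse} with $\tau:=\mathcal E(d^{-r}\eins)$. The letter $\rho$ denotes states averaged over $(S^n,X^n)$.

\emph{Step 1: from relative entropy to a test.}
In this step $\mathcal P$, $\Delta$ and $\Delta_j$ act on $A_i$. Put $\sigma_i:=\mathcal P(\rho_{A_iA^{i-1}})$. All amplitudes of $\psi_{s,x}$ have the same modulus, so $\Delta(\sigma_i)=d^{-r}\eins\otimes\rho_{A^{i-1}}$. By \eqref{eq:chain} and data processing,
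\begin{align}\label{eq:step1a}
D(\rho_{B^n}\|\tau^{\otimes n})\le\sum_{i=1}^nD(\rho_{B_iA^{i-1}}\|\tau\otimes\rho_{A^{i-1}})=\lambda\sum_{i=1}^nD\big(\sigma_i\|\Delta(\sigma_i)\big).
\end{align}
The state $\sigma_i$ is block diagonal with respect to the lines, and each line has $d$ points. The pinching inequality, applied in each block, gives $\sigma_i\le d\,\Delta(\sigma_i)$. Apply Lemma \ref{lem:test} of the appendix to $\sigma_i$, and let $T_i$ be the image under $\mathcal P$ of the operator it provides. By \eqref{eq:lines}, $T_i$ is an operator on $A_iA^{i-1}$ with
\begin{align}\label{eq:Ti}
0\le T_i\le\eins,\qquad\Delta_j(T_i)\le\kappa\eins\quad(j=1,\dots,r).
\end{align}
With $w_i:=\ee\langle\Psi_i,T_i\Psi_i\rangle$, the lemma says that
\begin{align}\label{eq:step1b}
D\big(\sigma_i\|\Delta(\sigma_i)\big)\le1+\ln(2/\kappa)+w_i\ln d .
\end{align}
It remains to show that the $w_i$ are small on average.

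\emph{Step 2: adjoining the conjugate signals.}
On $S^nA^n\bar A^n$, where $\bar A^n$ is a second copy of $A^n$, define the state
\begin{align}
\Omega:=\ee\ |S^n\rangle\langle S^n|\otimes[\Psi_n]\otimes[\bar\Psi_n],
\end{align}
and put $I_i:=I(S_i;A^n\bar A^n)_\Omega$. The $S_i$ are independent and classical, so
\begin{align}\label{eq:budget}
\sum_{i=1}^nI_i\le I(S^n;A^n\bar A^n)_\Omega\le2nr\ln d .
\end{align}
Let $\Pi(s)$ act on $A_i\bar A_i$, and consider the observable
\begin{align}
\Xi_i(s):=\Pi(s)\,(T_i\otimes\bar T_i)\,\Pi(s)\qquad\text{on }A^i\bar A^i .
\end{align}
Its spectrum lies in $[0,1]$. Read $S_i$, measure $\Xi_i(S_i)$, and call the outcome $\xi$. Let $\mu$ be the law of $\xi$ in the state $\Omega$, and let $\nu$ be its law in the product state $\Omega_{S_i}\otimes\Omega_{A^n\bar A^n}$. By data processing, $D(\mu\|\nu)\le I_i$.

Under $\Omega$, the projection $\Pi(S_i)$ fixes the signal by \eqref{eq:fixed}. Moreover, $\langle\bar\Psi_i,\bar T_i\bar\Psi_i\rangle=\langle\Psi_i,T_i\Psi_i\rangle$. Hence
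\begin{align}\label{eq:mu}
\ee_\mu\xi=\ee\,\langle\Psi_i,T_i\Psi_i\rangle^2\ge w_i^2 .
\end{align}
Under the product state, $S_i$ is uniform and independent of the signal. By \eqref{eq:Ti}, Lemma \ref{lem:moment} of the appendix applies and gives
\begin{align}\label{eq:nu}
\ee_\nu\xi^k\le\eta^{k-1}.
\end{align}

\emph{Step 3: comparing the two laws.}
For $\eta\le\xi\le1$ we have $\ln(\xi/\eta)\ge1-\eta/\xi\ge\xi-\eta$. Thus $\mathrm e^{k(\xi-\eta)}\le1+(\xi/\eta)^k$ on all of $[0,1]$. The variational inequality for the classical relative entropy, together with \eqref{eq:mu} and \eqref{eq:nu}, yields
\begin{align}
k(w_i^2-\eta)\le D(\mu\|\nu)+\ln\ee_\nu\mathrm e^{k(\xi-\eta)}\le I_i+\ln(1+1/\eta)\le I_i+r+1 .
\end{align}
Averaging over $i$ and using \eqref{eq:budget}, we find
\begin{align}
\Big(\frac1n\sum_{i=1}^nw_i\Big)^2\le\frac1n\sum_{i=1}^nw_i^2\le2^{-r}+\frac{2r\ln d+r+2}k .
\end{align}
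By \eqref{eq:step1a} and \eqref{eq:step1b}, $\frac1nD(\rho_{B^n}\|\tau^{\otimes n})$ is therefore at most the right side of \eqref{eq:W}. Lemma \ref{lem:converse} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $L:=\ln d$ and, for large $d$, choose
\begin{align}
r:=\lceil2\log_2L\rceil,\qquad k:=\lceil L^4\rceil,\qquad\varepsilon:=L^{-7}.
\end{align}
Both terms under the square root in \eqref{eq:W} are then at most $L^{-2}$. Theorem \ref{thm:bounds} gives
\begin{gather}
C(W)\le\lambda\big(12\ln L+O(1)\big),\qquad C(V)=O\big(L^{-2}(\ln L)^2\big),\\
C_c(W\otimes V)\ge\lambda(1-r\varepsilon)(L-7r\ln L)=\lambda\big(L-O((\ln L)^2)\big).
\end{gather}
Take $\lambda:=L^{-1/2}$ and let $d\to\infty$. The first two quantities tend to zero and the third tends to infinity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:formula}]
Such constants would give, for the channels of Theorem \ref{thm:main} with $\delta=1$,
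\begin{align}
R\le C(W\otimes V)\le\alpha\big(F(W)+F(V)\big)+\beta\le2\alpha(\alpha+\beta)+\beta .
\end{align}
This is false for large $R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:switch}]
The coin $J$ is a classical part of both $S$ and $B$. So for any admissible $U$,
\begin{align}
I(U;B)-I(U;S)=I(U;B|J)-I(U;S|J)\le\tfrac12C_1(W)+\tfrac12C_1(V)\le\delta .
\end{align}
The inequality $C_c\le C_1$ is immediate from \eqref{eq:bcn}.

Now group the channel uses into pairs. With probability $1/2$ the two coins of a pair differ. In that case use the optimal variable $U$ and input rule for $C_c(W\otimes V)$. Otherwise send fixed inputs. Bob sees the coins, so \eqref{eq:bcn} gives $C_c(K\otimes K)\ge R/2$. A causal code for $K\otimes K$ is a code for $K$ of half the rate that looks at most one state ahead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
Separate coding gives $C(W\otimes V)\ge C(W)+C(V)$. For the other direction we use the two-letter case of Csisz\'ar's identity. Let $S,B$ belong to $W$ and $S',B'$ to $V$, and let $U$ be admissible for $C_1(W\otimes V)$. Then
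\begin{align}
H(SS'|U)-H(BB'|U)={}&H(S|UB')-H(B|UB')\nonumber\\
&+H(S'|US)-H(B'|US).
\end{align}
Also $H(BB')\le H(B)+H(B')$ and $H(SS')=H(S)+H(S')$. Combining these gives
\begin{align}
I(U;BB')-I(U;SS')\le{}&\big[I(UB';B)-I(UB';S)\big]\nonumber\\
&+\big[I(US;B')-I(US;S')\big].
\end{align}
Given the state and input of $V$, the system $B'$ is independent of the classical variable $US$. So the second bracket is at most $C_1(V)$. Given the state and input of $W$, the system $B$ is in a product state with $UB'$. So the first bracket is at most $C_q(W)$, which proves the inequality used in Remark \ref{rem:csiszar}.

If the outputs of $V$ commute, then $UB'$ is classical and the first bracket is at most $C_1(W)$. Hence $C_1(W\otimes V)\le C_1(W)+C_1(V)$. Apply this to $W^{\otimes n}$ and $V^{\otimes n}$ and use \eqref{eq:bcn}.
\end{proof}

\section{Appendix}
\begin{lemma}\label{lem:qubit}
Let $Z$ be a random bit, let $\zeta\in\cc$ have modulus one, and put
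$\rho:=\ee\big[\sqrt{1-\varepsilon}\,|0\rangle+\sqrt\varepsilon\,\zeta(-1)^Z|1\rangle\big]$, the average of the corresponding rank-one projections. Then
\begin{align}
D(\rho\|\tau_\varepsilon)\le2h(\varepsilon)\big(\ln2-H(Z)\big).
\end{align}
\end{lemma}
\begin{proof}
A qubit whose Bloch vector has squared length $v$ has entropy $\ln2-f(v)$, where $f(v):=\sum_{j\ge1}v^j/(2j(2j-1))$. The function $f$ is convex on $[0,1]$ and satisfies $f(v)\ge v/2$. Put $t:=\ee(-1)^Z$ and $v_0:=(1-2\varepsilon)^2$. The state $\rho$ has diagonal $\tau_\varepsilon$ and squared Bloch length $(1-t^2)v_0+t^2$. Hence
\begin{align}
D(\rho\|\tau_\varepsilon)=f\big((1-t^2)v_0+t^2\big)-f(v_0)\le t^2\big(f(1)-f(v_0)\big)=t^2h(\varepsilon).
\end{align}
Finally, $\ln2-H(Z)=f(t^2)\ge t^2/2$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\Delta$ be a pinching, $\sigma$ a density operator with $\sigma\le d\,\Delta(\sigma)$, and $0<\kappa\le1$. There is an operator $T$ with $0\le T\le\eins$ and $\Delta(T)\le\kappa\eins$ such that
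\begin{align}
D\big(\sigma\|\Delta(\sigma)\big)\le1+\ln(2/\kappa)+\tr(\sigma T)\ln d .
\end{align}
\end{lemma}
\begin{proof}
Let $T$ maximize $\tr(\sigma T)$ under the stated constraints, and call the maximum $w\le1$. The operator $\frac\kappa2\eins$ is strictly feasible. By Lagrange duality there is a multiplier $Z\ge0$ with
\begin{align}
w=\max_{0\le T'\le\eins}\Big\{\tr(\sigma T')+\tr\big(Z(\kappa\eins-\Delta(T'))\big)\Big\}=\tr\big(\sigma-\Delta(Z)\big)_++\kappa\,\tr Z .
\end{align}
In particular $\kappa\,\tr Z\le1$. Therefore
\begin{align}
\tau:=\tfrac\kappa2\Delta(Z)+\big(1-\tfrac\kappa2\tr Z\big)\Delta(\sigma)
\end{align}
is a density operator with $\tau\ge\frac\kappa2\Delta(Z)$ and $\tau\ge\sigma/(2d)$.

The function $\tr(\cdot)_+$ is monotone. So $\tr(\sigma-\gamma\tau)_+$ is at most $1$ for all $\gamma\ge1$, is at most $w$ for $\gamma\ge2/\kappa$, and vanishes for $\gamma\ge2d$. The second term of \eqref{eq:frenkel} integrates to at most $1$. Since $2/\kappa\ge2$, we obtain
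\begin{align}
D(\sigma\|\tau)\le1+\ln(2/\kappa)+w\ln d .
\end{align}
Finally, $\Delta(\tau)=\tau$ implies $D(\sigma\|\tau)=D(\sigma\|\Delta(\sigma))+D(\Delta(\sigma)\|\tau)\ge D(\sigma\|\Delta(\sigma))$.
\end{proof}

The bound in the next lemma does not depend on the dimension of $\kr$. This is what makes \eqref{eq:W} uniform in the block length.

\begin{lemma}\label{lem:moment}
Let $\hr=(\cc^d)^{\otimes r}\otimes\kr$, and let $\kappa,\eta$ be as in \eqref{eq:kappa}. Let $T$ be an operator on $\hr$ with $0\le T\le\eins$ and $\Delta_j(T)\le\kappa\eins$ for all $j$. On $\hr\otimes\hr$ put $\Xi(s):=\Pi(s)(T\otimes\bar T)\Pi(s)$. If $s$ is uniform on $\bG^r$, then
\begin{align}
\ee\,\Xi(s)^k\le\eta^{k-1}\eins .
\end{align}
\end{lemma}
\begin{proof}
Write $Q:=T\otimes\bar T$ and $\theta^j_a:=(-1)^{s^j_a}$. For each $j$, the entries of $\Pi(s)$ are polynomials of degree at most $2$ in the variables $(\theta^j_a)_{a\in\ff}$. So those of $\Xi^k=\Pi(Q\Pi)^k$ have degree at most $2k+2$ in each such group. By the independence property of $\bG$, the expectation does not change if we take $s$ uniform on $\bZ^r$. We do so from now on.

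Let $\mathcal L$ be the Hilbert space of functions $f:\bZ^r\to\hr\otimes\hr$ with $\|f\|^2:=\ee\|f(s)\|^2$. Operator-valued functions of $s$ act on $\mathcal L$ by pointwise multiplication. Let $\mathcal L_m$ be the subspace of functions of degree at most $m$ in each group of variables. For $J\subset\{1,\dots,r\}$ put $F_J:=\prod_{j\in J}F_j$. We claim that
\begin{align}\label{eq:claim}
\big|\langle g,Q^{1/2}F_JQ^{1/2}f\rangle\big|\le\frac1k\,\|g\|\,\|f\|\qquad(J\ne\emptyset,\ f,g\in\mathcal L_{2k}).
\end{align}

Fix $j\in J$ and abbreviate $\theta_a:=\theta^j_a$. Every $f\in\mathcal L$ has an orthogonal expansion $f=\sum_{\mathcal I\subset\ff}\theta_{\mathcal I}f_{\mathcal I}$, where $\theta_{\mathcal I}:=\prod_{a\in\mathcal I}\theta_a$ and $f_{\mathcal I}$ does not depend on $s^j$. Define the lowering operators
\begin{align}
c_af:=\sum_{\mathcal I\ni a}\theta_{\mathcal I\setminus\{a\}}f_{\mathcal I}.
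\end{align}
Multiplication by $\theta_a$ equals $c_a+c_a^*$. The operator $c_a$ commutes with $\theta_b$ for $b\ne a$, and with every operator-valued function that does not depend on $s^j$. For $f\in\mathcal L_{2k}$ we have
\begin{align}\label{eq:number}
\sum_a\|c_af\|^2=\sum_{\mathcal I}|\mathcal I|\,\|f_{\mathcal I}\|^2\le2k\|f\|^2 .
\end{align}

Let $E_a$ and $E'_a$ be the projections $|a\rangle\langle a|$ on the $j$-th factor of the first and of the second copy of $\hr$, and put $E:=\sum_aE_aE'_a$. We have $Q\le T\otimes\eins$ and $Q\le\eins\otimes\bar T$, and also $E(T\otimes\eins)E=E(\Delta_j(T)\otimes\eins)E$. The hypothesis on $\Delta_j(T)$ therefore bounds $E_aQE_a$, $E'_aQE'_a$ and $EQE$ by $\kappa\eins$. That is,
\begin{align}\label{eq:small}
\|E_aQ^{1/2}\|,\ \ \|E'_aQ^{1/2}\|,\ \ \|EQ^{1/2}\|\ \le\ \sqrt\kappa .
\end{align}
Put $c:=\sum_aE_ac_a$ and $c':=\sum_aE'_ac_a$. The $E_a$ have orthogonal ranges, so for $f\in\mathcal L_{2k}$ the estimates \eqref{eq:number} and \eqref{eq:small} give
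\begin{align}\label{eq:lower}
\|c\,Q^{1/2}f\|^2=\sum_a\|E_aQ^{1/2}c_af\|^2\le2k\kappa\|f\|^2 .
\end{align}
The same bound holds for $c'$.

By \eqref{eq:defPi}, $F_J=\big(\sum_{a,b}\theta_a\theta_bE_aE'_b\big)O$, where $O:=\Sigma_jF_{J\setminus\{j\}}$. The operator $O$ is unitary, does not depend on $s^j$, and satisfies $E_aO=OE'_a$. Hence $cO=Oc'$. With the contraction $N:=\sum_{a\ne b}\theta_bE_aE'_b$ we have
\begin{align}
\sum_{a,b}\theta_a\theta_bE_aE'_b=E+\sum_{a\ne b}(c_a^*\theta_b+\theta_bc_a)E_aE'_b=E+c^*N+Nc ,
\end{align}
and so
\begin{align}
F_J=EO+c^*NO+NOc' .
\end{align}
Insert this in the left side of \eqref{eq:claim}. In the first two terms move $E$ and $c^*$ to the other side of the inner product, where they act on $Q^{1/2}g$. In the third let $c'$ act on $Q^{1/2}f$. All remaining factors are contractions. By \eqref{eq:small} and \eqref{eq:lower}, the total is at most
\begin{align}
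\big(\sqrt\kappa+2\sqrt{2k\kappa}\big)\|g\|\,\|f\|\le3\sqrt{2k\kappa}\,\|g\|\,\|f\|=\frac1k\|g\|\,\|f\| .
\end{align}
This proves \eqref{eq:claim}.

Now put
\begin{align}
M:=Q^{1/2}\Pi Q^{1/2}=2^{-r}\sum_{J\subset\{1,\dots,r\}}Q^{1/2}F_JQ^{1/2},
\end{align}
and let $\Gamma$ be the orthogonal projection onto $\mathcal L_{2k}$. The term $J=\emptyset$ contributes norm at most $2^{-r}$. By \eqref{eq:claim}, $\|\Gamma M\Gamma\|\le2^{-r}+1/k=\eta$.

For a unit vector $v\in\hr\otimes\hr$, the function $f(s):=Q^{1/2}\Pi(s)v$ lies in $\mathcal L_2$ and has norm at most one. Each application of $M$ raises the degrees by at most two. So $M^lf\in\mathcal L_{2k}$ for $0\le l\le k-1$, and
\begin{align}
\ee\,\langle v,\Xi(s)^kv\rangle=\langle f,M^{k-1}f\rangle=\langle f,(\Gamma M\Gamma)^{k-1}f\rangle\le\eta^{k-1}.
\end{align}
\end{proof}

\end{document}
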